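# Adaptive estimation of a dimension reduction space under feedback and growing dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** We estimate the $D$-dimensional effective dimension reduction space of a regression on $p$ covariates whose distribution may depend on the past in an unknown way. Neither stationarity nor mixing is assumed. We require martingale difference errors, bounds on empirical second moments, a non-degenerate link function of Hölder smoothness $s>1$ and a conditional small ball property for low dimensional projections of the covariates. For fixed $D$ and all $p\le n$, a new estimator has error of order $\sqrt{p/n}+n^{-s/D}$, with an extra factor $\log n$ in the second term when $D=2s$. A lower bound shows that this is the minimax rate whenever $D\ne2s$, even if every conditional distribution of the covariates is within a factor of 2 of one known distribution. If at most $q$ covariates are known to be active, $q\log(ep/q)$ takes the place of $p$. The estimator does not use $s$, and $D$ is estimated consistently when $q\log(ep/q)=o(n)$. The method involves an exhaustive search.

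*Keywords*: Adaptively collected data; Dimension reduction; Martingale; Minimax rate; Multi-index model; Non-linear time series

## 1. Introduction

Suppose that covariates $X_t\in\mathbb R^p$ and responses $y_t\in\mathbb R$ are recorded in time order and satisfy

$$y_t=g(B_0^{\mathrm T}X_t)+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$

The link $g$ is unknown, as is the $p\times D$ matrix $B_0$, which has orthonormal columns. The target is the column space $\mathcal S(B_0)$, called the effective dimension reduction (EDR) space or the central mean subspace (Cook and Li, 2002). For a $p\times d$ matrix $B$ with orthonormal columns, write $P_B=BB^{\mathrm T}$. Its error $m(B,B_0)$ is $\|(I-P_{B_0})B\|$ if $d<D$ and $\|(I-P_B)B_0\|$ if $d\ge D$, where $\|\cdot\|$ is the operator norm.

Xia *et al.* (2002) introduced minimum average variance estimation (MAVE), partly to handle time series. For $d\ge D$ and bandwidth $h$, their theorem 1 gives

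$$m(\hat B,B_0)=O_P\{h^3+\log(n)/(nh^{p+1})\}, \tag{1.2}$$

with $h^2$ in place of $h^3$ when $d<D$. At best this is of order $\{\log(n)/n\}^{3/(p+4)}$. They assumed fixed $p$, stationarity, geometric absolute regularity, finite moments of all orders, four derivatives for the design density and three for $g$. Their reply to the discussion states a bound for a refined estimator, with $d$ in place of $p$ and an added term $n^{-1/2}$.

Later work has improved on (1.2) in several settings.

(a) Hristache *et al.* (2001) and Xia (2007) obtained root $n$ consistency for $D\le3$. Dalalyan *et al.* (2008), whose result is closest to ours, obtained $n^{-1/2}+n^{-2/D}$ up to logarithms for links with a Lipschitz gradient. They took $p$ fixed and the errors independent of the whole design, which excludes autoregression.

(b) Ma and Zhu (2014) and Luo *et al.* (2014) constructed efficient estimators for independent data and fixed $p$, with smoothness conditions on the design. Yuan *et al.* (2023) obtained the parametric rate by using a known design density.

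(c) Minimax results for growing $p$ are available for independent Gaussian covariates (Lin *et al.*, 2021).

(d) For adaptively collected data, Lin *et al.* (2023) treated partially linear models with known selection probabilities, and Arya *et al.* (2026) treated single-index bandits with a prescribed exploration scheme.

Here the law of $X_t$ may depend on all past covariates and responses in an unknown way, and $p$ may grow with $n$. We also allow for sparsity, which addresses Atkinson's question, in the discussion of Xia *et al.* (2002), about $p$ close to or above $n$. Call a vector, matrix or subspace *$q$-sparse* if it is supported on at most $q$ of the $p$ co-ordinates. We assume throughout that $B_0$ is $q$-sparse for a known $q$ with $D<q\le p$, and that

$$\nu=q\log(ep/q)\le n .$$

The choice $q=p$ imposes no sparsity and gives $\nu=p$. For a link of smoothness $s>1$, put

$$\rho_n(d)=\begin{cases}n^{-1/2},&d<2s,\\ n^{-1/2}\log n,&d=2s,\\ n^{-s/d},&d>2s,\end{cases}\qquad \rho_n=\rho_n(D).$$

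We construct an estimator, different from MAVE, whose error is of order $\sqrt{\nu/n}+\rho_n$, with constants free of $n$, $p$ and $q$. We assume that the errors are martingale differences, that $g$ varies in every EDR direction and that empirical second moments are bounded. We also assume that projections of $X_t$ of dimension at most $2D$ retain some randomness given the past at some fixed lag. Under these assumptions no estimator has a worst case error of smaller order than $\sqrt{\nu/n}+n^{-s/D}$.

Section 2 defines the estimators and states the upper bounds. Section 3 gives the lower bound and identifies the ideas that we have borrowed. Section 4 treats examples, including the setting of (1.2). The precise conditions and all proofs are in Appendix A.

## 2. Estimation of the effective dimension reduction space

### 2.1. The directions

Fix a candidate $B$ with $d$ columns and put $Z_t=B^{\mathrm T}X_t$. Let

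$$\delta(B)=\|(I-P_B)B_0\|,\qquad \phi_B(x)=\{g(B_0^{\mathrm T}x)-g(B_0^{\mathrm T}P_Bx)\}/\delta(B),$$

with $\phi_B=0$ if $\delta(B)=0$. For any weights $W_t$,

$$\frac1n\sum_tW_ty_t=\frac1n\sum_tW_t\,g(B_0^{\mathrm T}BZ_t)+\frac{\delta(B)}n\sum_tW_t\phi_B(X_t)+\frac1n\sum_tW_t\varepsilon_t. \tag{2.1}$$

We want weights that make the first term small and the second of order $\delta(B)$. They should depend only on $X_1,\dots,X_t$, so that the third sum is a martingale. Ordinary kernel weights use future covariates and do not have this property.

#### 2.1.1. Kernel and test functions

Let $J=\lceil d^{-1}\log_2n\rceil$ and

$$K(z)=\sum_{j=0}^Jw_j\exp(-4^j|z|^2/2),\qquad w_j\propto\frac1{(j+1)^2}+\frac1{(J-j+1)^2}+\frac1{J+1},$$

where $\sum_jw_j=1$. Thus $K(0)=1$, and the normalizing sum is less than 5.

For each integer $k\ge1$ and each set $S$ of $\min(2q,p)$ co-ordinates, fix a $k^{-3}$-net, with at most $(3k^4)^{2q+2}$ points, in the ball of radius $k$ of $\mathbb R^2\times\mathbb R^S$. Let $\Phi_k$ consist of the functions

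$$\phi(x)=\sum_{i=1}^ka_i\cos(\omega_i^{\mathrm T}x+b_i)$$

for which every $(a_i,b_i,\omega_i)$ belongs to one of these nets. Then $|\phi|\le k^2$ and $\log|\Phi_k|\le C\nu k^2$.

#### 2.1.2. Recursive weights

Let $\operatorname{clip}(u)=\max\{-1,\min(u,1)\}$. Given a level $k$, an integer lag $1\le\ell\le k$ and $\phi\in\Phi_k$, define successively

$$W_t=\chi_t\,\mathbf 1\{\ell\text{ divides }t,\ |Z_t|\le k\}\,\operatorname{clip}\Big\{\phi(X_t)-\sum_{u<t}W_uK(Z_t-Z_u)\Big\}. \tag{2.2}$$

Here $\chi_t=\mathbf 1\{X_t\in\mathcal X\}$ for a Borel trimming set $\mathcal X$ that is fixed in advance and may be $\mathbb R^p$. Our criterion is

$$Q(B)=\max_{k\le\lceil\sqrt{\log n}\rceil}\ \max_{\ell\le k,\ \phi\in\Phi_k}\ 2^{-k}\Big|\frac1n\sum_tW_ty_t\Big| .$$

Put $r_0=\sqrt{\nu/n}$. Let $\mathcal N_d$ be a maximal $r_0$-separated set of $q$-sparse $d$-dimensional subspaces in the metric $\|P_B-P_{B'}\|$, each represented by an orthonormal basis. The estimator $\hat B_d$ minimizes $Q$ over $\mathcal N_d$.

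Conditions 1 and 2 of Appendix A concern the errors and the link, the latter through constants $s$, $L$ and $R$. Condition 3 contains the second-moment and small ball bounds, with a constant $M$, and is required only on an event $\Omega$.

**Theorem 1.** Let model (1.1) satisfy conditions 1 and 2, and let condition 3 hold on $\Omega$. There is a constant $C$, depending only on $(D,s,L,R,M)$, such that for every $\alpha\ge0$

$$P\left[\Omega\cap\left\{m(\hat B_D,B_0)>C\left(\sqrt{\frac{\nu+\alpha}{n}}+\rho_n\right)\right\}\right]\le3e^{-\alpha}.$$

For $s=3$ and $q=p$, the rate is $\sqrt{p/n}$ when $D\le5$ and $\sqrt{p/n}+n^{-3/D}$ when $D\ge7$. The number of covariates no longer enters the exponent.

### 2.2. The dimension

Put $\tau=1/\log(en/\nu)$. Let $\hat D$ be the smallest $d\in\{1,\dots,q\}$ with $Q(\hat B_d)\le\tau$, or $q$ if there is none.

**Theorem 2.** Under the assumptions of theorem 1 there are $c,C>0$, depending only on $(D,s,L,R,M)$, such that $n\ge C\nu$ implies

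$$P(\Omega\cap\{\hat D\ne D\})\le3\exp(-cn\tau^2).$$

For any working dimension $d$ we may now delete columns of $\hat B_{\hat D}$ or append orthonormal ones. When $\hat D=D$, neither operation increases $m$. The rate of theorem 1 therefore holds for $d<D$ as well as for $d\ge D$, without knowledge of $D$.

### 2.3. Bandwidth and algorithm

The kernel combines all dyadic bandwidths from 1 down to about $n^{-1/d}$, so none has to be selected. The procedure uses no initial estimate and none of $s$, $L$, $R$, $M$ or the lag in condition 3. For fixed $p$, the number of recursions (2.2) is polynomial in $n$. It grows at least exponentially with $\nu$, and we make no claim of computational efficiency in high dimensions.

## 3. Optimality and links with other methods

### 3.1. A lower bound

Take $\mathcal X=\mathbb R^p$ and $R=1$. Let $\mathcal P$ be the class of models that satisfy conditions 1 and 2, and that satisfy condition 3 with probability at least $1-1/n$. Let $\mu$ be the standard normal law on $\mathbb R^p$ conditioned on $x_1^2+\dots+x_{D+1}^2\le4$. Let $\mathcal P_0\subset\mathcal P$ be the subclass in which the law of every $X_t$ given the past has a $\mu$-density between $\frac12$ and 2.

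**Theorem 3.** Let $s>1$, $L\ge L_0(D,s)$ and $M\ge M_0(D,s,L)$, for suitable constants $L_0$ and $M_0$. There are $c,C>0$, depending only on $(D,s,L,M)$, such that for all $D<q\le p$ and $n\ge\nu$

$$c\Big(\sqrt{\frac\nu n}+n^{-s/D}\Big)\le\inf_{\tilde B}\sup_{\mathcal P_0}E\,m(\tilde B,B_0)\le\sup_{\mathcal P}E\,m(\hat B_D,B_0)\le C\Big(\sqrt{\frac\nu n}+\rho_n\Big).$$

The infimum is over all estimators with $D$ orthonormal columns.

The bounds agree in order if $D\ne2s$ or $\nu\ge\log^2n$, and otherwise differ by at most a factor $\log n$. For fixed $p$, the root $n$ rate is thus attainable uniformly over $\mathcal P$ if $D<2s$, and is unattainable if $D>2s$.

The term $n^{-s/D}$ comes from an exact identity. We construct models with a common EDR space whose average is itself a member of $\mathcal P_0$, but with a different EDR space. The construction uses feedback, and we do not claim this bound for independent observations. For those, close pairs of design points can be exploited, as Aronow and Lopatto (2026) and Dobriban *et al.* (2026) discuss for variance estimation.

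### 3.2. Related methods

Recursion (2.2) is a clipped form of on-line kernel regression (Kivinen *et al.*, 2004). The inequality in lemma 1(a) is of the kind used in defensive forecasting (Vovk, 2007). Weights that avoid future covariates appear in dynamic panel models (Arellano and Bover, 1995) and in the decorrelation method of Deshpande *et al.* (2018).

Trigonometric test functions go back to Bierens (1982), and the analysis over a net to Le Cam (1973). Condition 3(c) is in the spirit of the martingale small ball condition of Simchowitz *et al.* (2018). Robins *et al.* (2009) proved lower bounds by perturbing several components of a model with the same random signs. Our construction adapts that idea by choosing the design sequentially from the posterior distribution of the signs.

## 4. Examples

### 4.1. Martingale difference errors

**Corollary 1.** Let conditions 1 and 2 hold with fixed constants, and let $E(\chi_t\varepsilon_t^2)$ be bounded uniformly. Then $m(\hat B_D,B_0)=O_P(\sqrt{\nu/n}+\rho_n)$ in each of the following cases.

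(a) $\mathcal X=\mathbb R^p$, the law of $X_t$ given the past is $N(m_t,I_p)$, and $\sup_vn^{-1}\sum_t(v^{\mathrm T}m_t)^2=O_P(1)$, the supremum being over $2q$-sparse unit vectors.

(b) $q=p$ is fixed and $\mathcal X=\{|x|\le2R\}$. The sequence $(X_t,y_t)$, with its natural filtration, is stationary and absolutely regular, and $X_t$ has a density bounded away from 0 on $\mathcal X$.

In case (a), $p$ and $q$ may grow, and the means $m_t$ may contain bounded trends, long memory or feedback from the responses. In case (b) the mixing coefficients may tend to 0 arbitrarily slowly and the density need not be continuous.

### 4.2. Serially correlated errors

Xia *et al.* (2002) assumed only that $E(\varepsilon_t|X_t)=0$, which is weaker than the martingale difference property. Under their geometric mixing assumption this costs a logarithm.

**Corollary 2.** Let $p$ be fixed, and let $(X_t,y_t)$ be stationary and geometrically absolutely regular, with $E(\varepsilon_t|X_t)=0$ and $E(\varepsilon_t^2)<\infty$. Suppose that $X_t$ has a density bounded away from 0 on $\mathcal X=\{|x|\le2R\}$, that $g$ has three continuous derivatives and that $\{\nabla g(z):|z|\le R/2\}$ spans $\mathbb R^D$. Compute $\hat B_D$, with $q=p$, from every $\lceil A\log n\rceil$th observation, where $A$ is sufficiently large. Then

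$$m(\hat B_D,B_0)=O_P\big[\{\log(n)/n\}^{\min(1/2,\,3/D)}\big]$$

for $D\ne6$. For $D=6$ the bound is multiplied by $\log n$.

This improves the best exponent in (1.2) for every $p\ge3$. The spanning assumption identifies the EDR space. It is not among the conditions listed by Xia *et al.* (2002), although some assumption of this kind is needed to recover the whole space.

## 5. Conclusions

Under martingale difference errors and conditions 2 and 3, the error in the EDR space has two sources. The term $\sqrt{\nu/n}$ is the cost of searching for the directions, and the term $n^{-s/D}$ is the cost of not knowing the link. Their sum is the minimax rate when $D\neq 2s$. We have not settled the logarithmic gap at $D=2s$, the limiting distribution of the estimator or the existence of a fast algorithm with the same guarantee.

## Appendix A

### A.1. Assumptions and remarks

The observations are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. For $s>1$, let $\mathcal H(s,L)$ be the class of functions $g$ with the following properties: $|g(0)|\le L$; the partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$; those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

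*Condition 1:* $\chi_t\varepsilon_t$ is square integrable and $E(\chi_t\varepsilon_t|\mathcal F_{t-1},X_t)=0$. We write $\sigma_t^2=E(\chi_t\varepsilon_t^2|\mathcal F_{t-1},X_t)$.

*Condition 2:* $B_0$ is $q$-sparse, $g\in\mathcal H(s,L)$ with $s>1$, and

$$\max_{|z|\le R/2}|a^{\mathrm T}\nabla g(z)|\ge1/L\qquad\text{for every unit vector }a\in\mathbb R^D .$$

Let $M\ge1$, fix a non-random integer lag $1\le\ell\le M$ and let $\mu_t$ be the conditional law of $X_t$ given $\mathcal F_{t-\ell}$. For a subspace $V$ with orthogonal projection $P_V$, put

$$\pi_t(V)=\inf_A\ \mu_t\{x\in\mathcal X:P_Vx\in A\}.$$

The infimum is over Borel subsets of $\{x\in V:|x|\le R\}$ that fill at least a fraction $\eta$ of its volume. Here $\eta=\eta(D,s,L,R)>0$ is the constant of lemma 2.

*Condition 3:*

(a) $n^{-1}\sum_t(\chi_t\varepsilon_t^2+\sigma_t^2)\le M$;

(b) $n^{-1}\sum_t\chi_t(v^{\mathrm T}X_t)^2\le M$ for every $2q$-sparse unit vector $v$;

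(c) $n^{-1}\sum_{t\le n:\ \ell\text{ divides }t}\pi_t(V)\ge1/M$ for every $2q$-sparse subspace $V$ with $1\le\dim V\le2D$.

Part (c) holds, for example, if a fixed proportion of the projected conditional laws (restricted to $\mathcal X$) have densities bounded below on the ball of radius $R$. It does not itself require densities. Condition 1 places no restriction on the regression function outside $\mathcal X$.

Below, $c$ and $C$ denote positive constants that depend only on $(D,s,L,R,M)$.

### A.2. Four lemmas

**Lemma 1.** Let $d\le D$. For any covariate sequence, the weights (2.2) satisfy

(a) $\displaystyle\sum_tW_t^2+\sum_{t,u}W_tW_uK(Z_t-Z_u)\le2\sum_tW_t\phi(X_t)$, and the double sum is non-negative;

(b) $\displaystyle\Big|n^{-1}\sum_tW_t\,g(B_0^{\mathrm T}BZ_t)\Big|\le Ck^{2+D/2}\rho_n$ for every $g\in\mathcal H(s,L)$.

*Proof.* Since $\operatorname{clip}(u)^2\le u\operatorname{clip}(u)$,

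$$W_t^2+\sum_{u<t}W_tW_uK(Z_t-Z_u)\le W_t\phi(X_t).$$

Sum over $t$, multiply by 2 and use $K(0)=1$ to obtain the inequality in (a). Put $S(\xi)=\sum_tW_t\exp(\mathrm i\xi^{\mathrm T}Z_t)$, and let $\mathcal E_j$ be the integral of $|S|^2$ under $N(0,4^jI_d)$. The double sum equals $\sum_jw_j\mathcal E_j$. It is therefore non-negative, and

$$\sum_{j\le J}w_j\mathcal E_j\le2nk^2. \tag{A.1}$$

For (b), let $G(z)=g(B_0^{\mathrm T}Bz)\zeta(z/k)$, where $\zeta$ is smooth, equals 1 on the unit ball and vanishes outside the ball of radius 2. Then $G$ has Hölder norm of order $s$ at most $Ck$, and $G(Z_t)=g(B_0^{\mathrm T}BZ_t)$ whenever $W_t\ne0$.

Let $\Lambda_j$ have Fourier transform $\zeta(2^{-j}\xi)$. Set $G_0=G*\Lambda_0$ and $G_j=G*(\Lambda_j-\Lambda_{j-1})$ for $j\ge1$. Then $G=\sum_jG_j$, and the Fourier transform of $G_j$ is supported in $|\xi|\le2^{j+1}$. All moments of $\Lambda_j-\Lambda_{j-1}$ vanish. The Taylor remainder of $G(z-v)$ about $z$ is at most $Ck|v|^s$ and, as a function of $z$, is supported on a set of volume at most $Ck^d$. Minkowski's inequality gives

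$$\|G_j\|_\infty\le Ck2^{-js},\qquad\|G_j\|_2\le Ck^{1+d/2}2^{-js},$$

and these bounds are immediate for $j=0$.

The $N(0,4^jI_d)$ density is at least $c2^{-jd}$ on $|\xi|\le2^{j+1}$. By Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity,

$$\Big|\sum_tW_tG_j(Z_t)\Big|\le Ck^{1+d/2}2^{j(d/2-s)}\mathcal E_j^{1/2}.$$

Use this bound and (A.1) for $j\le J$, and the uniform bound for $j>J$. We obtain

$$\Big|\sum_tW_tG(Z_t)\Big|\le Ck^{2+d/2}\sqrt n\Big(\sum_{j\le J}\frac{2^{j(d-2s)}}{w_j}\Big)^{1/2}+Cnk2^{-Js}.$$

Now $1/w_j\le5\min\{(j+1)^2,\ J+1,\ (J-j+1)^2\}$. According as $d<2s$, $d=2s$ or $d>2s$, the sum in parentheses is therefore at most $C$, $5(J+1)^2$ or $C2^{J(d-2s)}$. In every case it is at most $Cn\rho_n(d)^2$. Finally $2^{-Js}\le n^{-s/d}\le C\rho_n(d)$ and $\rho_n(d)\le C\rho_n$. ∎

**Lemma 2.** Under condition 2 there are $c_0\in(0,1]$ and $\eta>0$, depending only on $(D,s,L,R)$, with the following property. Let $d\le D$, $\delta(B)>0$ and $V=\mathcal S(B)+\mathcal S(B_0)$. For every Borel function $f$, the set

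$$A(f)=\{x\in V:|x|\le R,\ |\phi_B(x)-f(B^{\mathrm T}x)|\ge c_0\}$$

fills at least a fraction $\eta$ of the ball of radius $R$ in $V$.

*Proof.* Let $v$ be a leading left singular vector of $(I-P_B)B_0$. Then $v\in V$, $B^{\mathrm T}v=0$ and $a=B_0^{\mathrm T}v/\delta(B)$ is a unit vector. The derivative of $\phi_B(x)-f(B^{\mathrm T}x)$ in the direction $v$ is $a^{\mathrm T}\nabla g(B_0^{\mathrm T}x)$.

By condition 2 this derivative has modulus at least $1/L$ at some $x_0\in\mathcal S(B_0)$ with $|x_0|\le R/2$. By Hölder continuity it keeps its sign, and has modulus at least $1/(2L)$, within distance $r_1=r_1(D,s,L,R)\le R/2$ of $x_0$.

If $x\in V$ and $|x-x_0|\le r_1/2$, the values of the function at $x$ and $x+r_1v/2$ thus differ by at least $r_1/(4L)$. With $c_0=\min\{1,r_1/(8L)\}$, one of these two points lies in $A(f)$. Hence $A(f)$ and one translate of it cover a ball of radius $r_1/2$ in $V$. Since $\dim V\le2D$, we may take $\eta=\frac12\{r_1/(2R)\}^{2D}$. ∎

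**Lemma 3.** Under condition 2, for each $\gamma>0$ there is $k_0=k_0(\gamma,D,s,L,M)$ with the following property. If $k\ge k_0$ and $B$ is $q$-sparse with $\delta(B)>0$, then some non-random $\phi\in\Phi_k$ satisfies, whenever condition 3(b) holds,

$$n^{-1}\sum_t\chi_t|\phi(X_t)-\phi_B(X_t)|\le\gamma .$$

*Proof.* Write $\delta=\delta(B)\le1$ and $\Gamma=(P_BB_0,\ (I-P_B)B_0/\delta)$. This matrix is $2q$-sparse and its $2D$ columns have length at most 1. We have $\phi_B(x)=F(\Gamma^{\mathrm T}x)$, where

$$F(z,u)=\int_0^1u^{\mathrm T}\nabla g(z+\theta\delta u)\,\mathrm d\theta .$$

Thus $|F(w)|\le C|w|$, and on each ball $F$ has a modulus of continuity that does not depend on $B$ or $g$.

Let $N\ge1$. Multiply $F$ by a fixed continuous cut-off that equals 1 for $|w|\le N$ and 0 for $|w|\ge2N$. Extend the product periodically from $[-2N,2N]^{2D}$ and take a Fejér mean of high degree. This gives a trigonometric polynomial $T$ with $|T|\le CN$ everywhere and $|T-F|\le1/N$ for $|w|\le N$. Its degree and coefficients are bounded in terms of $(N,D,s,L)$. It follows that

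$$|T(w)-F(w)|\le C(1+|w|^2)/N\qquad\text{for all }w.$$

By condition 3(b), the average of $\chi_t|T-F|(\Gamma^{\mathrm T}X_t)$ is at most $C(1+2DM)/N$. Choose $N$ to make this at most $\gamma/2$.

For all sufficiently large $k$, after adding zero terms, $T(\Gamma^{\mathrm T}x)$ is a sum of $k$ cosines whose parameter vectors have length at most $k$. All their frequencies are supported on one set $S$ of $\min(2q,p)$ co-ordinates. Round the parameters to the net for $S$. The $i$th term changes by at most $k^{-3}(1+k+k|v_i^{\mathrm T}x|)$, where $v_i$ is a unit vector supported on $S$. The total change has trimmed average at most $k^{-2}(1+k+k\sqrt M)$, which is at most $\gamma/2$ for large $k$. ∎

The last lemma is a standard self-normalized inequality; compare Bercu and Touati (2008).

**Lemma 4.** Under condition 1, for any non-random $(B,k,\ell,\phi)$ and $u>0$,

$$P\Big(\Omega\cap\Big\{\Big|n^{-1}\sum_tW_t\varepsilon_t\Big|\ge u\Big\}\Big)\le2\exp\{-nu^2/(2M)\}.$$

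*Proof.* The weight $W_t$ is a function of $X_1,\dots,X_t$, and $|W_t|\le\chi_t$. For all real $x$ we have $\exp(x-x^2/2)\le1+x+x^2/2$. Conditioning successively gives, for every real $\lambda$,

$$E\exp\Big\{\lambda\sum_tW_t\varepsilon_t-\frac{\lambda^2}2\sum_t(\chi_t\varepsilon_t^2+\sigma_t^2)\Big\}\le1.$$

Apply condition 3(a) and Markov's inequality with $\lambda=\pm u/M$. ∎

### A.3. Proofs of theorems 1 and 2

Put $c_1=c_0/(8M)$ and $\gamma=c_1^2/4$. Take an integer $k_0\ge\max(R,M)$ that is large enough for lemma 3. Let

$$r=\sqrt{(\nu+\alpha)/n}+\rho_n .$$

Since $m\le1$, theorem 1 is trivial unless $r$ is below a small constant of our choice. Assume that it is. Then $n$ is large, so the level $k_0$ is included in $Q$. Write $\mathcal N=\bigcup_{d\le D}\mathcal N_d$.

*Step 1 (counting).* For $u\ge r_0$,

$$\#\{B\in\mathcal N:\delta(B)\le u\}\le D(36u/r_0)^{\nu D}. \tag{A.2}$$

Indeed, $\delta(B)=\|P_B-P_{B_0}\|$ for $d\le D$, both sides being 1 when $d<D$. Fix $d$ and one of the at most $e^\nu$ supports of size $q$. The subspaces that are counted for this support lie within $2u$ of any one of them, say $B'$. By the principal angle decomposition, they have orthonormal bases within $2\sqrt2u$ of $B'$ in operator norm. These bases are $r_0/2$-separated, because $\|P_B-P_{B''}\|\le2\|B-B''\|$. Comparing volumes in dimension $qd$ bounds their number by $(13u/r_0)^{qd}$. Inequality (A.2) follows.

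*Step 2 (a nearby candidate has a small criterion).* Choose a non-random $B^*\in\mathcal N_D$ with $\delta(B^*)\le r_0$. Level $k$ contains at most $\exp(C\nu k^2)$ pairs $(\ell,\phi)$. By lemma 4 and a union bound, outside a subset of $\Omega$ of probability at most $e^{-\alpha}$, the last term of (2.1) at $B^*$ has modulus at most $Ckr$ for all $k$, $\ell$ and $\phi$.

The middle term has modulus at most $Cr_0$, by the bound $|F(w)|\le C|w|$ and condition 3(b). The first term is controlled by lemma 1(b). Hence

$$Q(B^*)\le C\max_k2^{-k}k^{2+D/2}\,r\le C_1r. \tag{A.3}$$

*Step 3 (the weights detect every wrong candidate).* For each $B\in\mathcal N$ with $\delta(B)>0$, use the level $k_0$, the lag $\ell$ of condition 3 and the function $\phi$ of lemma 3. When $\ell$ divides $t$, the function

$$f_t(z)=\sum_{u<t}W_uK(z-Z_u)$$

is $\mathcal F_{t-\ell}$-measurable. For such $t$, with $V$ as in lemma 2, put

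$$H_t=\chi_t\mathbf 1\{P_VX_t\in A(f_t)\},\qquad p_t=E(H_t|\mathcal F_{t-\ell}).$$

Lemma 2 gives $p_t\ge\pi_t(V)$, so $\sum p_t\ge n/M$ on $\Omega$. Since $E(e^{-H_t}|\mathcal F_{t-\ell})\le e^{-p_t/2}$, the variable $\exp\{\sum(p_t/2-H_t)\}$ has mean at most 1. Therefore

$$P\Big(\Omega\cap\Big\{\sum H_t<\frac n{4M}\Big\}\Big)\le e^{-n/(4M)}.$$

By (A.2), $\log|\mathcal N|\le\log D+nDr_0^2\log(36/r_0)$. As $r$ is small, the union of these events over $B$ has probability at most $e^{-n/(8M)}\le e^{-\alpha}$.

Consider the rest of $\Omega$. Both $Z_t$ and $\phi_B(X_t)$ depend only on $P_VX_t$. Thus $H_t=1$ implies that $|Z_t|\le R\le k_0$ and

$$|W_t|\ge c_0-|\phi(X_t)-\phi_B(X_t)|.$$

It follows that $n^{-1}\sum|W_t|\ge2c_1-\gamma\ge c_1$, and hence $n^{-1}\sum W_t^2\ge c_1^2$. Lemma 1(a) now gives $n^{-1}\sum W_t\phi(X_t)\ge2\gamma$. By lemma 3,

$$n^{-1}\sum_tW_t\phi_B(X_t)\ge\gamma. \tag{A.4}$$

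*Step 4 (noise at distant candidates).* Keep the weights of step 3. Let $A$ be a large constant and consider the shells $u\le\delta(B)<2u$, where $u=2^iAr$ and $i\ge0$. Since $\nu=nr_0^2$ and $u/r_0\ge A$, inequality (A.2) bounds the number of candidates in a shell by $D\exp\{\gamma^2nu^2/(16M)\}$.

By lemma 4, for each such candidate the part of $\Omega$ on which $|n^{-1}\sum W_t\varepsilon_t|>\gamma\delta(B)/2$ has probability at most $2\exp\{-\gamma^2nu^2/(8M)\}$. For large $A$ the total is at most

$$2D\sum_{i\ge0}\exp\{-\gamma^24^iA^2(\nu+\alpha)/(16M)\}\le e^{-\alpha}.$$

Remove these events and those of steps 2 and 3 from $\Omega$. On what remains, (2.1), (A.4) and lemma 1(b) give, after increasing $A$ if necessary,

$$Q(B)\ge2^{-k_0}\{\gamma\delta(B)/2-C\rho_n\}\ge c_2\delta(B) \tag{A.5}$$

for all $B\in\mathcal N$ with $\delta(B)\ge Ar$, where $c_2=2^{-k_0}\gamma/4$.

*Step 5 (conclusion).* Take $A>C_1/c_2$ as well. Inequalities (A.3) and (A.5) then force $\delta(\hat B_D)<Ar$, which proves theorem 1.

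For theorem 2, take $\alpha=c_3^2n\tau^2$ with $c_3=1/(2C_1)$. Both $r_0$ and $\rho_n$ are bounded by constant multiples of positive powers of $\nu/n$. Hence, when $n/\nu$ is sufficiently large, $r\le2c_3\tau$, $r$ is as small as was required above, $Ar\le1$ and $\tau<c_2$. Inequality (A.3) gives $Q(\hat B_D)\le\tau$. For $d<D$ we have $\delta(\hat B_d)=1$, so (A.5) gives $Q(\hat B_d)>\tau$. Thus $\hat D=D$. ∎

### A.4. Proof of theorem 3

The upper bound follows by integrating theorem 1 over $\alpha$, since the complement of $\Omega$ contributes at most $1/n$.

For the lower bound, let $e_1,\dots,e_p$ be the co-ordinate vectors and let $g_0(z)=\sum_{j=1}^D\cos z_j$. Evaluating $\nabla g_0$ at distance $\frac12$ along each axis shows that the maximum in condition 2 is at least $D^{-1/2}\sin\frac12$. Thus $g_0$ satisfies condition 2 for large $L$.

#### A.4.1. Verification of condition 3

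Suppose that $\ell=1$, that $\mu/2\le\mu_t\le2\mu$ for all $t$ and that the errors are either bounded by 2 or independent standard normal variables, independent of the covariates. We claim that condition 3 holds with probability at least $1-2e^{-n}\ge1-1/n$ when $M$ is large.

Part (a) follows from boundedness or from the exponential bound for a $\chi^2$-variable.

For part (b), $\mu_t$ is at most a constant multiple of the standard normal law. Hence $E[\exp\{(v^{\mathrm T}X_t)^2/4\}|\mathcal F_{t-1}]\le C$ for all unit vectors $v$. Take a $\frac14$-net of the unit sphere on each support of size $\min(2q,p)$. Together these nets have at most $e^{2\nu}9^{2q}\le e^{7n}$ points. The supremum in (b) is at most twice the maximum over these points, so it exceeds $M$ with probability at most $e^{7n}C^ne^{-nM/8}\le e^{-n}$.

For part (c), let $V'=V+\operatorname{span}(e_1,\dots,e_{D+1})$. If $|P_Vx|\le1$ and $|(P_{V'}-P_V)x|\le1$, then $x$ lies in the conditioning set of $\mu$. Under the normal law these two projections are independent, and their dimensions are bounded in terms of $D$. Thus $\pi_t(V)\ge c(D)\eta$.

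#### A.4.2. The term $\sqrt{\nu/n}$

Put $q'=q-D$ and $p'=p-D$. We need a $\frac14$-separated set of $q'$-sparse vectors in the unit ball of $\operatorname{span}(e_{D+1},\dots,e_p)$.

Comparing volumes on one support gives such a set with at least $4^{q'}$ points. Alternatively, form $q'$ blocks of $N=\lfloor p'/q'\rfloor$ co-ordinates and put one entry $q'^{-1/2}$ in each block. A Hamming ball of radius $q'/2$ contains at most $2^{q'}N^{q'/2}$ of these patterns. Greedy selection therefore gives at least $(N/4)^{q'/2}$ vectors at mutual distance at least 1. The larger of the two sets has at least four points, and the logarithm of its size is at least $c\nu$.

For $v$ in this set and $\theta\le1$, let

$$B_v=\big((e_1+\theta v)/|e_1+\theta v|,\ e_2,\dots,e_D\big).$$

Use the link $g_0$, independent covariates with law $\mu$ and independent standard normal errors. These models belong to $\mathcal P_0$. Their EDR spaces are at least $\theta/8$ apart, and their pairwise Kullback–Leibler divergences are at most $Cn\theta^2$. Fano's inequality, with $\theta$ a small multiple of $\sqrt{\nu/n}$, gives the lower bound $c\sqrt{\nu/n}$.

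#### A.4.3. The term $n^{-s/D}$

*Links.* Let $B_0=(e_1,\dots,e_D)$ and, for a large constant $A$, put

$$b=2^{-D}/10,\qquad\kappa=2^{-D-2}b,\qquad h=(An)^{-1/D},\qquad a=h^s .$$

Choose a smooth $\psi\ge0$, supported in $(-1,1)^D$, whose integer translates sum to 1. Let $\mathcal I$ be the finite set of $i\in\mathbb Z^D$ for which $\psi(z/h-i)$ does not vanish identically on $|z|\le2$. For $\lambda\in\{-1,1\}^{\mathcal I}$, define

$$g_\lambda(z)=g_0(z)+a\sum_{i\in\mathcal I}\lambda_i\psi(z/h-i).$$

The perturbation has bounded Hölder norm of order $s$, and its gradient is $O(h^{s-1})$. For large $A$, every $g_\lambda$ therefore satisfies condition 2 with some $L_0(D,s)$, and $\operatorname{artanh}a\le b$.

Write $\psi_i(x)=\psi(B_0^{\mathrm T}x/h-i)$ and $S(x)=\{i:\psi_i(x)>0\}$. On the support of $\mu$,

$$\sum_i\psi_i(x)=1,\qquad|S(x)|\le2^D,\qquad\sum_i\psi_i(x)^2\ge2^{-D}.$$

Also $\mu\{\psi_i>0\}\le Ch^D\le\kappa/n$ for large $A$.

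Obtain $B_1$ from $B_0$ by rotating its first column towards $e_{D+1}$ through the angle $\theta=a\kappa/2$. Then $B_1$ is $q$-sparse, and on the support of $\mu$ the function

$$\Delta(x)=g_0(B_1^{\mathrm T}x)-g_0(B_0^{\mathrm T}x)$$

satisfies $|\Delta|\le2\theta=a\kappa$.

*Responses.* We construct laws $P_\lambda$ for triples $(X_t,I_t,\xi_t)$, which generate the filtration. Given the past and $X_t$, the index $I_t$ equals $i$ with probability $\psi_i(X_t)$. Next, $\xi_t\in\{-1,1\}$ is drawn with mean $a\lambda_{I_t}$. Set

$$y_t=g_0(B_0^{\mathrm T}X_t)+\xi_t .$$

However the covariates are generated, $P_\lambda$ satisfies model (1.1) and condition 1 with $(g_\lambda,B_0)$. Let $\bar P$ be the uniform average of the $P_\lambda$. We shall choose the covariate laws so that

$$E_{\bar P}(\xi_t|\mathcal F_{t-1},X_t)=\Delta(X_t). \tag{A.6}$$

*Induction hypothesis.* For a function $H$ of $\lambda$, let $\operatorname{osc}(H)$ be its largest change when one sign is reversed. We maintain the property that, under the uniform prior, the posterior of $\lambda$ given $\mathcal F_t$ is proportional to

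$$\exp\{\beta_t^{\mathrm T}\lambda+G_t(\lambda)\},\qquad\text{where }\ \max_i|\beta_{t,i}|\le2b,\quad\operatorname{osc}(G_t)\le2\kappa t/n. \tag{A.7}$$

Initially $\beta_0=0$ and $G_0=0$. Suppose that (A.7) holds at time $t-1<n$.

*The law of the next covariate.* Consider the finite dimensional compact convex set

$$\mathcal C=\{H:\ \max_\lambda|H(\lambda)|\le1,\ \operatorname{osc}(H)\le2\kappa/n\}.$$

For $x$ in the support of $\mu$ and $|u|\le b$, define $\beta^{x,u}$ from $\beta_{t-1}$ by replacing its $i$th co-ordinate with $u\psi_i(x)$ for each $i\in S(x)$. For $H\in\mathcal C$, let $F_{H,x}(u)$ be the mean of $\sum_i\psi_i(x)\lambda_i$ under the distribution proportional to

$$\exp\{(\beta^{x,u})^{\mathrm T}\lambda+G_{t-1}(\lambda)-H(\lambda)\}. \tag{A.8}$$

The derivative of $F_{H,x}$ is the variance of this sum, so it is strictly positive.

We have $\operatorname{osc}(G_{t-1}-H)\le2\kappa$. For $i\in S(x)$, the mean of $\lambda_i$ given the other signs is therefore $\tanh\{u\psi_i(x)+e\}$ for some $|e|\le\kappa$. The function $\tanh$ is 1-Lipschitz, and $\tanh v\ge v/2$ on $[0,1]$. Thus

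$$F_{H,x}(b)\ge\frac b2\sum_i\psi_i(x)^2-\kappa\ge\kappa,$$

and similarly $F_{H,x}(-b)\le-\kappa$. Consequently there is a unique $u_H(x)\in[-b,b]$ with

$$aF_{H,x}\{u_H(x)\}=\Delta(x). \tag{A.9}$$

This solution is jointly measurable and, for fixed $x$, continuous in $(H,\beta_{t-1},G_{t-1})$. Put

$$T_H(x,\lambda)=\exp\{(\beta^{x,u_H(x)}-\beta_{t-1})^{\mathrm T}\lambda\},\qquad N_H(\lambda)=\int T_H(x,\lambda)\,\mu(\mathrm dx).$$

Since $|\log T_H|\le3\cdot2^Db=0.3$, both $T_H$ and $N_H$ lie in $[2^{-1/2},2^{1/2}]$. Reversing $\lambda_i$ changes $T_H$ only where $\psi_i>0$. Hence

$$\operatorname{osc}(\log N_H)\le2\max_i\mu\{\psi_i>0\}\le2\kappa/n .$$

The map $H\mapsto\log N_H$ thus takes $\mathcal C$ into itself, and it is continuous by dominated convergence. By Brouwer's theorem it has a fixed point. We take the lexicographically smallest fixed point $H$. This is a Borel function of $(\beta_{t-1},G_{t-1})$, because the fixed point correspondence has a closed graph and values in the compact set $\mathcal C$.

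Under $P_\lambda$, give $X_t$ the conditional $\mu$-density $T_H(x,\lambda)/N_H(\lambda)$. This density lies in $[\frac12,2]$.

*Completion of the induction.* Because $H=\log N_H$, Bayes's formula shows that the posterior given $\mathcal F_{t-1}$ and $X_t=x$ is exactly (A.8) with $u=u_H(x)$. Equation (A.9) therefore gives (A.6).

Observing $(I_t,\xi_t)$ multiplies the posterior by a factor proportional to

$$1+a\xi_t\lambda_{I_t}=\sqrt{1-a^2}\,\exp(\xi_t\lambda_{I_t}\operatorname{artanh}a).$$

So $G_t=G_{t-1}-H$, and $\beta_t$ is $\beta^{X_t,u_H(X_t)}$ with $\xi_t\operatorname{artanh}a$ added to co-ordinate $I_t$. That co-ordinate belongs to $S(X_t)$ and has just been reset to a value of modulus at most $b$. Hence (A.7) holds at time $t$.

*The risk bound.* By (A.6),

$$E_{\bar P}(y_t|\mathcal F_{t-1},X_t)=g_0(B_1^{\mathrm T}X_t).$$

The conditional design densities under $\bar P$ are posterior averages of densities in $[\frac12,2]$. The errors are bounded by 2 under $\bar P$ and under every $P_\lambda$. By Section A.4.1, each $P_\lambda$ belongs to $\mathcal P_0$ with directions $B_0$, and $\bar P$ belongs to $\mathcal P_0$ with directions $B_1$. For any estimator $\tilde B$, the triangle inequality gives

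$$\max\Big\{\max_\lambda E_{P_\lambda}m(\tilde B,B_0),\ E_{\bar P}\,m(\tilde B,B_1)\Big\}\ge\tfrac12E_{\bar P}\{m(\tilde B,B_0)+m(\tilde B,B_1)\}\ge\tfrac12\sin\theta .$$

The right-hand side is at least $cn^{-s/D}$. Together with Section A.4.2, this proves theorem 3. ∎

### A.5. Proofs of the corollaries

The estimator does not depend on $M$ or $\ell$. For corollary 1 it is therefore enough to choose them so that condition 3 has probability arbitrarily close to 1 for large $n$. Condition 3(a) follows from Markov's inequality.

In case (a), take $\ell=1$. The net argument of Section A.4.1, applied to $X_t-m_t$, and the assumption on $m_t$ give condition 3(b). Suppose that the supremum in the statement is at most $M'$. For each admissible $V$, at least half of the indices then satisfy $|P_Vm_t|^2\le4DM'$. At those indices the conditional density of $P_VX_t$ is bounded below on the ball of radius $R$, which gives condition 3(c).

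In case (b), condition 3(b) holds because $\mathcal X$ is bounded. Each set in the definition of $\pi_t(V)$ contains the product of $A$ with the ball of radius $R$ in $V^\perp$. Its probability under the stationary law $\mu_*$ is therefore at least some $c_4>0$. Thus

$$\pi_t(V)\ge c_4-\|\mu_t-\mu_*\|_{\mathrm{TV}}\qquad\text{for all }V.$$

The total variation distance has mean at most the mixing coefficient $\beta(\ell)$. Its average over the multiples of $\ell$ exceeds $c_4/2$ with probability at most $2\beta(\ell)/c_4$. Choosing first $\ell$ and then $M$ large gives condition 3(c).

For corollary 2, multiply $g$ by a smooth compactly supported function that equals 1 on $|z|\le2R$. The product satisfies condition 2 with $s=3$ and some $L$, and the model is unchanged on $\mathcal X$. The joint law of the $N\asymp n/\log n$ retained observations is within total variation distance $N\beta(\lceil A\log n\rceil)\to0$ of the product of its marginals. Under that product law, corollary 1(b) applies with sample size $N$. ∎
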